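# Caching When the Predictor Is Optimal but Not Clairvoyant: An Imitation Gap and a Fast Pairwise Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-augmented caching algorithm is 1-consistent if it is optimal under perfect predictions. On a random workload, however, the most that training can deliver is the true conditional distribution of the predicted quantity. We compare algorithms that have such a Bayes predictor with the best *online* policy for the workload. Pages have unit size and cost, the cache has size $k$, and requests do not react to the cache.

We first show that the standard prediction types are almost worthless in the worst case. Given the exact conditional laws of each page's next request time and of Belady's whole schedule, every algorithm loses a factor $H_k-3$ on some workload. The factor $H_k$ is attainable without predictions. We then present DUEL, which only asks which of two pages will be requested later. With a Bayes predictor it is within a factor $2+\varepsilon$ of the best online policy on every workload, using $O_\varepsilon(1)$ predictor calls and expected time per request, amortized. The known factor-2 algorithm solves a linear program built from $\Theta(k^2)$ probabilities at each miss. Finally, if each call returns one sampled furthest-in-the-future page of a queried set, any constant factor requires $\Omega(1)$ calls per request for large $k$.

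## 1 Introduction

In the *caching* problem, $n$ page requests are served with a cache of $k$ pages, and the cost is the number of misses. Offline, it is optimal to evict the page requested furthest in the future (FitF), which is Belady's rule [2]. Online, the best randomized competitive ratio is $H_k=\sum_{i\le k}1/i$ [3, 4].

Learning-augmented algorithms try to close this gap by predicting what Belady's rule needs to know, or what it does. BlindOracle [5] predicts next request times (NRT). LRB [6] predicts *Belady's labels*, which say whether the rule evicts a page before its next request. Parrot [7] predicts the FitF page. Chen et al. [1] showed that these algorithms are 1-consistent for a common reason. Their framework Guard makes each of them $(2H_{k-1}+2)$-robust, with constant overhead per request and $O(\mathrm{OPT})$ predictor calls.

Consistency describes a predictor that knows the future. If the workload is random, no amount of training produces one. Training can at best produce the *Bayes predictor*, which reports the true conditional distribution of its target. A well-chosen target should then let the cache approach the best policy that does not see the future. This paper determines whether the usual targets do so.

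### 1.1 Related Work

**Learning-augmented caching.** The robustness of 1-consistent algorithms has since been improved to $H_k+O(1)$ [8], and then to $H_k$ with asymptotically optimal smoothness [9]. Predictor usage is studied in [1, 10, 11]. Kesselheim et al. [16] use the posterior of the offline optimum to obtain ratio $O(\log k)$. All of these results compare with the offline optimum, so they do not separate avoidable loss from the randomness of the workload. The *imitation gap*, the loss from imitating an expert with privileged information, is a known phenomenon in reinforcement learning [17].

**Caching against a distribution.** Karlin, Phillips and Raghavan [12] showed that particular rules, such as evicting the page with the largest expected NRT, lose a factor $\Omega(k)$ against the best online policy. Lund, Phillips and Reingold [13] obtained a constant factor from median NRTs when inter-arrival times are independent.

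For general workloads, the *dominating distribution* algorithm of [13] takes the probability of each order for every pair of cached pages, and solves a linear program at each miss. Pabbaraju and Vakilian [14] improved its ratio from 4 to 2, and Vakilian [15] showed that 2 is tight for this family of algorithms. The HALP system [18] applies learned pairwise comparisons to a few candidates, without a guarantee of this kind.

We therefore ask: *what should a caching predictor be trained to predict, so that the best possible predictor yields a near-best online policy at constant cost per request?*

### 1.2 Our Contributions

**An imitation gap.** Suppose an algorithm receives exact posteriors for the NRT of each page, Belady's labels, the FitF page of the cache, and the cache content of Belady's rule. It still loses a factor $H_k-3$ (Theorem 3.2). This holds for every algorithm, on workloads where some online policy equals the *offline* optimum on every outcome.

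**A fast pairwise algorithm.** With a Bayes pairwise predictor, DUEL has ratio $2+\varepsilon$ on every workload (Theorem 4.6). Its amortized work per request does not depend on $k$ (Proposition 4.3), and its cost degrades linearly with the predictor's excess squared loss. Combined with Guard and Marker, it is also 1-consistent and $O(\log k)$-robust, at the price of additive constants (Corollary 4.7). On an unknown Markov chain it can train its own predictor (Corollary 4.8).

**Necessary predictor usage.** For predictors that return one sampled FitF page of a queried set, a constant ratio needs $\Omega(1)$ calls per request for large $k$. A budget of $k^{1-\Omega(1)}\cdot\mathrm{OPT}$ such calls forces ratio $\Omega(\log k)$ (Corollary 4.10).

## 2 Preliminaries

Let $k\ge2$. Caches start empty and load pages only on misses. A *source* is a random request sequence $p_1,p_2,\dots$ adapted to a filtration $(\mathcal F_t)$. The information $\mathcal F_t$ may include features besides the requests. Costs are counted on the first $n$ requests, and all coins are independent of the source.

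Let $T_t(x)$ be the first time after $t$ at which page $x$ is requested, or $\infty$. Write $x\succ_t y$ if $T_t(x)>T_t(y)$, with ties at $\infty$ broken by a fixed order on pages.

An *online policy* may be tailored to the source, and decides at time $t$ from $\mathcal F_t$ and its coins. Let $\mathrm{ON}$ be the infimum of the expected cost over online policies. Let $\mathrm{OPT}$ be the offline optimum, so $\mathbb E[\mathrm{OPT}]\le\mathrm{ON}$. An *algorithm* is not told the source. It sees the requests and the predictor's answers.

**Definition 2.1.** An algorithm A is *$r$-Bayes-consistent* if, whenever its predictor answers according to the true conditional law given $\mathcal F_t$,
$$\mathbb E[\mathrm A]\le r\cdot\mathrm{ON}+c .$$
Here $c$ does not depend on the source or on $n$.

A *duel* at time $t$ between pages $x$ and $y$ is one predictor call. Using fresh coins, it declares $x$ the winner with probability $\hat P_t(x,y)=1-\hat P_t(y,x)$. The matrix $\hat P_t$ may depend on $\mathcal F_t$ and on the algorithm's run before time $t$. The Bayes matrix is
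$$P_t(x,y)=\Pr[x\succ_t y\mid\mathcal F_t]\quad(x\ne y),\qquad P_t(x,x)=\tfrac12 .$$

Running times refer to a unit-cost RAM with real arithmetic, random numbers and hashing. As in [1], they exclude the predictor's own computation.

## 3 The Imitation Gap of Standard Predictions

We combine the usual prediction types into one predictor. The *schedule* of a run lists, for each eviction, its time, its victim, and the time of the victim's previous request.

**Definition 3.1.** At each time $t$, the *standard Bayes predictor* reveals the exact conditional law, given $\mathcal F_t$, of each of the following:

1. $T_t(x)$, separately for every page $x$;
2. the schedule of Belady's rule on the whole sequence;
3. on a miss with a full cache, the schedule of Belady's rule started from the algorithm's current cache.

Item 1 determines the mean and all quantiles of each NRT. Items 2 and 3 determine the posteriors of Belady's labels, of the FitF page of the cache, and of the cache content of Belady's rule. FitF queries on chosen subsets of the cache are not included, and are treated in Section 4.5.

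**Theorem 3.2.** *Let $k\ge8$ and $S\ge2$. For every randomized algorithm A with the standard Bayes predictor, there is a source on $k+1$ pages, with no features, such that:*

1. *one online policy pays exactly $\mathrm{OPT}=k+S$ on every outcome;*
2. *$\mathbb E[\mathrm A]\ge(H_k-3)(S-1)$.*

*For large $k$, one may also require that consecutive requests to each page are at most $k^3$ apart. The factor $H_k-3$ is then replaced by $\Omega(\log k/\log\log k)$.*

*Proof.* The source has $S$ stages. Each stage hides a page whose eviction is optimal but which Belady's rule never chooses. Rare events are tuned so that this page has the same NRT law as many decoys, up to a known offset. See Appendix A. ∎

Letting $S\to\infty$, and using an $H_k$-competitive algorithm [4] for the upper bound, gives the following.

**Corollary 3.3.** *For $k\ge8$, the best Bayes-consistency attainable with the standard Bayes predictor lies between $H_k-3$ and $H_k$. The upper bound needs no predictions.*

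## 4 DUEL: Caching with Pairwise Predictions

### 4.1 Insights and Overview

**Observation 1: The victim need not be the FitF page.** It suffices that the victim outlast, half of the time, a *witness* page that the best online policy has already evicted. This idea is due to [13] and was sharpened in [14]. The algorithm does not know the witness, so its victim must do this well against every fixed candidate.

**Observation 2: Linearly many duels find such a victim.** Bandit self-play finds distributions of this kind [19], and the regret bounds of [20] need no logarithmic factor. We use a variant of the log-barrier update [21] that changes one weight per duel, so that each duel also takes constant time.

**Observation 3: Frequent misses allow small samples.** Examining all $k$ pages at every miss is too slow. At miss rate $h$, however, the analysis can make the competing policy discard a further $\gamma h$ fraction of its cache, at only $O(\gamma)$ times our own cost. A sample of about $1/(\gamma^2h)$ pages then usually contains a witness. The total work is proportional to the number of requests.

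Fix $\varepsilon\in(0,1]$ and put $\gamma=\varepsilon/27$.

> **Algorithm 1: DUEL**
>
> 1. Load requested pages until the cache is full. Set $h\leftarrow1$.
> 2. For each later request $p_t$:
>    1. Let $e=1$ on a miss and $e=0$ on a hit. Set $h\leftarrow(1-1/k)h+e/k$.
>    2. On a miss, draw $s=\lceil1/(\gamma^2h)\rceil$ *candidates* from the cache, uniformly with replacement. Evict the candidate returned by Algorithm 2, and load $p_t$.

> **Algorithm 2: TOURNAMENT on candidates $1,\dots,s$**
>
> 1. Set $g_i\leftarrow s$ for all $i$. Throughout, $W=\sum_i1/g_i$.
> 2. Repeat for $R=\lceil4s\gamma^{-2}\ln(1/\gamma)\rceil$ rounds:
>    1. Draw $i$ and $j$ independently from $\mu(i)=1/(g_iW)$, and let them duel. If $i=j$, it is both winner and loser.
>    2. If $W\ge1$, multiply the loser's $g$ by $1+\gamma$. Otherwise multiply the winner's $g$ by $1-\gamma$.
> 3. Return the candidate $i$ of a uniformly random round.

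Let $t_0$ be the time at which the cache fills. For $t>t_0$, write $e_t$, $h_t$, $s_t$ for the values at time $t$, and $v_t$ for the victim. Put $h_{t_0}=1$, and let $M=\sum_{t>t_0}e_t$ be the number of evictions. Note that $0<h_t\le1$.

### 4.2 Bounding the Work

**Lemma 4.1.** *Suppose $i$ beats $j$ with probability $Q(i,j)=1-Q(j,i)$. Algorithm 2 runs in $O(R)$ expected time, and its output $v$ satisfies $\mathbb E[Q(v,q)]\ge\frac12-\gamma$ for every fixed candidate $q$.*

*Proof.* We compare the drift of $g_q$ with that of $\sum_i\ln g_i$. See Appendix B. ∎

**Lemma 4.2.** *On every run, $\sum_{t>t_0}h_t\le M+k$ and $\sum_{t>t_0}e_t/h_t\le n$.*

*Proof.* Summing $kh_t=(k-1)h_{t-1}+e_t$ gives $\sum_{t>t_0}h_t=M+(k-1)(1-h_n)$.

The same identity gives $e_t/h_t=k-(k-1)h_{t-1}/h_t$. The ratios $h_{t-1}/h_t$ have product $1/h_n\ge1$, so their average is at least 1. Hence the average of $e_t/h_t$ is at most 1. ∎

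Thus DUEL draws at most $n(1+\gamma^{-2})$ candidates in total. Lemma 4.1 now yields the following.

**Proposition 4.3.** *For every input and predictor, DUEL uses $O(n\varepsilon^{-4}\log(2/\varepsilon))$ duels. Its expected running time satisfies the same bound.*

### 4.3 Achieving Bayes-Consistency

Fix an online policy B. Let $A_t$ and $B_t$ be the caches of DUEL and B after time $t$, so $A_{t_0}=B_{t_0}$. Let $M_{\mathrm B}$ count the evictions of B.

**Thinning.** For the analysis only, give each request an independent uniform *mark* in $[0,1]$. Let $u_t(x)$ be the mark of the last request to $x$ up to time $t$. Put $C_{t_0}=B_{t_0}$ and
$$C_t=\{p_t\}\cup\{x\in B_t:\ u_t(x)\ge\gamma h_t\}\qquad(t>t_0).$$
A *departure* is a pair $(t,x)$ with $x\in C_{t-1}\setminus C_t$.

**Lemma 4.4.** *Condition on everything except the marks, and suppose the cache fills. For $t>t_0$, the variable $k-|C_t|$ has law $\mathrm{Bin}(k-1,\gamma h_t)$. The expected number of departures is at most $M_{\mathrm B}+2\gamma(M+k)$.*

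*Proof.* The pages of $B_t\setminus\{p_t\}$ have independent marks, which gives the first claim.

At most $M_{\mathrm B}$ departures are evictions by B. Of the others, at most $\gamma k$ are expected at time $t_0+1$. Each later one is of one of two kinds:

- We have $x=p_{t-1}$, and its mark is below $\gamma h_t$. By Lemma 4.2, these contribute at most $\gamma(M+k)$.
- The mark of $x$ lies in $[\gamma h_{t-1},\gamma h_t)$. This has probability at most $\gamma e_t/k$ for each of at most $k$ pages, so these contribute at most $\gamma M$. ∎

**Charging.** We maintain an injective partial map $w$ on pages, initially empty. Its domain is disjoint from DUEL's cache, and its image is disjoint from the current set $C_t$. An entry $w(x)$ belongs to the latest eviction of $x$. At each time $t>t_0$ we take four steps.

1. For every $x$ with $w(x)\in C_t$, declare its eviction *paid* and delete the entry.
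2. If $w(p_t)$ is still defined, delete it.
3. While some $z\in\operatorname{dom}w$ lies outside $C_t\cup\operatorname{im}w$, reset $w(z)=z$.
4. If DUEL misses, call the pages of $\Phi_t=A_{t-1}\setminus(C_t\cup\operatorname{im}w)$ *free*. If some candidate is free, let the *witness* $q_t$ be the first such candidate, and set $w(v_t)=q_t$.

Evictions whose entries remain after time $n$ are also declared paid. Step 3 terminates because each reset adds a fixed point. The stated properties of $w$ hold after each time step.

**Lemma 4.5.** *On every run:*

1. *the number of paid evictions is at most the number of departures;*
2. *at each eviction, $|\Phi_t|\ge k+1-|C_t|$;*
3. *an eviction is paid if it has a witness and either $v_t=q_t$ or $v_t\succ_t q_t$.*

*Proof.* (1) Every page in $\operatorname{im}w$ has been requested, so it belonged to an earlier set $C_{t'}$. Its current absence therefore began with a departure. Assign a paid eviction of $x$ to the absence of $w(x)$ that has just ended, or that is open at time $n$. An absence is used only at that one moment, and $w$ is injective, so it is used at most once.

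(2) Let $A'=A_{t-1}\cup\{p_t\}$. Let $D$ and $I$ be the domain and image of $w$ after step 3. Then $|D|=|I|$, $D\cap A'=\emptyset$ and $D\setminus I\subseteq C_t$. Hence
$$|I\cap A'|\le|I\setminus D|=|D\setminus I|\le|C_t\setminus A'| .$$
Since $p_t\in C_t$, we get $|\Phi_t|\ge|A'\setminus C_t|-|C_t\setminus A'|=k+1-|C_t|$.

(3) The entry can be deleted unpaid only in step 2 at time $T_t(v_t)$. If it has been reset to $v_t$, it is paid in step 1 by that time. Otherwise it still points to $q_t$, which is requested no later than $v_t$, and again it is paid in step 1. ∎

We measure prediction error against the Bayes matrix, so the randomness of the source does not count as error. Put
$$\eta_t=\max_{y\text{ a candidate at time }t}\bigl(|\hat P_t(v_t,y)-P_t(v_t,y)|-\gamma\bigr)_+,\qquad \eta=\mathbb E\sum_{t:\,e_t=1}\eta_t .$$

**Theorem 4.6.** *For every source, every $n$ and every duel predictor,*
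$$\mathbb E[\mathrm{DUEL}]\le(2+\varepsilon)(\mathrm{ON}+\eta).$$
*In particular, DUEL is $(2+\varepsilon)$-Bayes-consistent with no additive constant.*

*Proof.* Consider an eviction at time $t$. The set $\Phi_t$ is determined by $\mathcal F_t$, the marks, the coins of B, and DUEL's earlier coins. Given these, the probability that no candidate is free is
$$\Bigl(1-\frac{|\Phi_t|}{k}\Bigr)^{s_t}\le\frac{k}{s_t|\Phi_t|}\le\frac{k}{s_t(k+1-|C_t|)} .$$
For $X\sim\mathrm{Bin}(k-1,\rho)$ we have $\mathbb E[1/(1+X)]=(1-(1-\rho)^k)/(k\rho)\le1/(k\rho)$. Averaging over the marks with Lemma 4.4 shows that a witness is missing with probability at most $1/(s_t\gamma h_t)\le\gamma$.

Now condition on the data that determine $\Phi_t$ and on the candidates, and suppose that a witness exists. It is fixed before the tournament starts, so Lemma 4.1 gives $\mathbb E[\hat P_t(v_t,q_t)]\ge\frac12-\gamma$.

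Condition further on the tournament. Coins and marks are independent of the source. By Lemma 4.5(3), the eviction is therefore paid with probability at least
$$P_t(v_t,q_t)\ge\hat P_t(v_t,q_t)-\gamma-\eta_t .$$

Sum over $t$ and use $(1-\gamma)(\frac12-2\gamma)\ge\frac12-\frac52\gamma$. Lemmas 4.4 and 4.5(1) give
$$\Bigl(\frac12-\frac52\gamma\Bigr)\mathbb E[M]-\eta\le\mathbb E[M_{\mathrm B}]+2\gamma\,\mathbb E[\mathrm{DUEL}].$$
The two runs have the same number of misses that cause no eviction. Adding these gives $(\frac12-\frac92\gamma)\mathbb E[\mathrm{DUEL}]\le\mathbb E[\mathrm B]+\eta$. Finally, $2/(1-9\gamma)=2/(1-\varepsilon/3)\le2+\varepsilon$, and B was arbitrary. ∎

**Training loss.** At each eviction, log the pair $(v_t,y)$ for each distinct candidate $y\ne v_t$, with label $Y=\mathbf 1[v_t\succ_t y]$. This produces $O(n/\varepsilon^2)$ examples. Let $\Delta$ be the expected total of $(\hat P_t-Y)^2-(P_t-Y)^2$ over them, which is the predictor's excess squared loss.

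Since $Y$ has conditional mean $P_t$, the quantity $\Delta$ is also the expected total of $(\hat P_t-P_t)^2$. The inequality $(z-\gamma)_+\le z^2/(4\gamma)$ gives $\eta\le\Delta/(4\gamma)$, and hence
$$\mathbb E[\mathrm{DUEL}]\le(2+\varepsilon)\,\mathrm{ON}+O(\Delta/\varepsilon).$$

### 4.4 Applications

Bayes-consistency is compatible with the goals of [1]. Let A be an *RB-following* algorithm in their sense, meaning that under perfect predictions it prefers to evict pages that Belady's rule evicts before their next request. BlindOracle, LRB and Parrot are examples. We regard A's predictor as depending only on $\mathcal F_t$, its query and its own coins.

**Corollary 4.7.** *There is an algorithm, using A and a duel predictor, with the following guarantees:*

1. *It pays exactly $\mathrm{OPT}$ when A's predictions are perfect.*
2. *Its expected cost is at most $(2+\varepsilon)H_k\cdot\mathrm{OPT}+O(k\log k+k/\varepsilon)$ on every sequence, whatever the predictions.*
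3. *Its expected cost is at most $(2+\varepsilon)\,\mathrm{ON}+O(k/\varepsilon)$ on every source, if the duel predictor is Bayes.*

*It adds $O_\varepsilon(1)$ duels and expected time per request to A, amortized.*

The predictor can also be learned during the run when it depends on a finite context.

**Corollary 4.8.** *Suppose there are $N$ pages, and $P_t(x,y)$ is a fixed unknown function of $x$, $y$ and an observed context that takes $m$ values. With empirical frequencies as its predictor,*
$$\mathbb E[\mathrm{DUEL}]\le(2+\varepsilon)\,\mathrm{ON}+O(mN^2/\varepsilon^2).$$
*The expected amortized time per request, including training, is $O_\varepsilon(1)$. With $m=N$, this covers every unknown time-homogeneous Markov chain on the pages, with no mixing assumption.*

Both proofs are in Appendix C.

### 4.5 A Lower Bound on Predictor Usage

A *sampling FitF predictor* takes any set of pages. It draws a fresh future from the conditional law given $\mathcal F_t$, and returns the page of the set that is requested last in that future. A Bayes duel is such a call on two pages.

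**Theorem 4.9.** *For all integers $1\le L\le\log_2k$ and $S\ge1$, there is a source on $k+1$ pages, with features, such that $n\le S(L+1)(k+1)$ and $\mathrm{ON}\le k+2S$. On this source, every algorithm with a sampling FitF predictor satisfies*
$$\mathbb E[\text{misses}]>\frac{LS}{16}\qquad\text{or}\qquad\mathbb E[\text{calls}]\ge\frac{kS}{128\cdot4^L}.$$

*Proof.* Each stage hides a page that is always requested late but rarely last. See Appendix D. ∎

**Corollary 4.10.** *Consider an $r$-Bayes-consistent algorithm whose only predictor is a sampling FitF predictor.*

1. *If $\lceil33r\rceil\le\log_2k$, it makes $2^{-O(r)}n$ expected calls on some arbitrarily long sources.*
2. *If it always makes at most $k^{1-a}\cdot\mathrm{OPT}$ expected calls, for a fixed $a\in(0,1]$, then $r=\Omega(\log k)$.*

*Proof.* Let $S\to\infty$ in Theorem 4.9. For (1), take $L=\lceil33r\rceil$, which excludes the first alternative. For (2), take $L=\lfloor\frac a4\log_2k\rfloor$. For large $k$ this excludes the second alternative, so $r\ge L/32$. ∎

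For fixed $\varepsilon$ and large $k$, DUEL's number of calls per request is thus optimal up to a constant factor in this model. The budgets $O(\mathrm{OPT})$ and $O(H_k\cdot\mathrm{OPT})$ of Guard and ExGuard [1] suffice for 1-consistency. With such a predictor, they do not suffice for any Bayes-consistency $o(\log k)$.

## 5 Conclusion

Prediction types that are interchangeable under perfect foresight differ by a logarithmic factor when the predictor is only statistically optimal. Per-page request times and Belady's decisions improve the worst-case ratio by at most 3. A constant number of pairwise predictions per request reduces it to $2+\varepsilon$.

We have not improved the factor 2 of [14], optimized the dependence on $\varepsilon$, or run experiments. Natural next questions are whether a much smaller number of duels suffices on real traces, and whether constant work per request is possible with variable-sized items.

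## References

1. P. Chen, H. Zhao, J. Zhang, X. Tang, Y. Wang, S. Deng. Robustifying learning-augmented caching efficiently without compromising 1-consistency. NeurIPS, 2025.
2. L. Belady. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal*, 1966.
3. A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, N. Young. Competitive paging algorithms. *J. Algorithms*, 1991.
4. L. McGeoch, D. Sleator. A strongly competitive randomized paging algorithm. *Algorithmica*, 1991.
5. T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. ICML, 2018.
6. Z. Song, D. Berger, K. Li, W. Lloyd. Learning relaxed Belady for content distribution network caching. NSDI, 2020.
7. E. Liu, M. Hashemi, K. Swersky, P. Ranganathan, J. Ahn. An imitation learning approach for cache replacement. ICML, 2020.
8. P. Chen, H. Zhao, X. Tang, Y. Wang, S. Deng. Towards optimal robustness in learning-augmented paging. arXiv:2606.01342.
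9. D. Skachkov, D. Ponomaryov, Y. Dorn, A. Demin. Optimal consistency, robustness, and smoothness for learning-augmented caching. arXiv:2612.49603.
10. S. Im, R. Kumar, A. Petety, M. Purohit. Parsimonious learning-augmented caching. ICML, 2022.
11. K. Abdel Sadek, M. Eliáš. Algorithms for caching and MTS with reduced number of predictions. ICLR, 2024.
12. A. Karlin, S. Phillips, P. Raghavan. Markov paging. *SIAM J. Computing*, 2000.
13. C. Lund, S. Phillips, N. Reingold. Paging against a distribution and IP networking. *JCSS*, 1999.
14. C. Pabbaraju, A. Vakilian. New and improved bounds for Markov paging. arXiv:2502.05511.
15. A. Vakilian. Tight lower bounds for distributional paging. arXiv:2610.40824.
16. T. Kesselheim, M. Molinaro, K. Patton, S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616.
17. L. Weihs et al. Bridging the imitation gap by adaptive insubordination. NeurIPS, 2021.
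18. Z. Song et al. HALP: Heuristic aided learned preference eviction policy for YouTube content delivery network. NSDI, 2023.
19. M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. COLT, 2015.
20. J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
21. D. Foster, Z. Li, T. Lykouris, K. Sridharan, É. Tardos. Learning in games: Robustness of fast convergence. NeurIPS, 2016.
22. T. Hagerup, K. Mehlhorn, J. I. Munro. Maintaining discrete probability distributions optimally. ICALP, 1993.
23. A. Blum, C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.
24. A. Wei. Better and simpler learning-augmented online caching. APPROX, 2020.

## Appendix A: Proof of Theorem 3.2

### A.1 The Sources

Fix integers $1=m_0<m_1<\dots<m_L=m\le k/4$ and $\Lambda>L$. Among the $k+1$ pages, choose disjoint sets $D^0,D^1,Z^0,Z^1$ of size $m$, and a further page $f$. The pages of $Z^0\cup Z^1$ are called *$Z$-pages*. We choose them to be the pages that the tie-breaking order treats as furthest.

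List all pages with $f$ first, then the $Z$-pages, then the rest. The *frame* of a set $X$ is this list with every page outside $X$ replaced by $f$. Every frame thus has length $k+1$ and starts with $f$, and each other page has a fixed position.

There are $S$ stages. Stage $i$ uses $D=D^{i\bmod2}$ and $Z=Z^{i\bmod2}$, together with:

- a chain $D_0\subset\dots\subset D_L=D$ with $|D_j|=m_j$, which is a *fixed parameter* of the source;
- a fresh uniformly random ordering of $Z$, whose last $m_j$ pages form $Z_j$.

*Sweep $j$* is the frame of all pages outside $D_j\cup Z_j$. The stage opens with sweep $L$. After sweep $j\ge1$, the source takes one of two branches, using fresh randomness. Put $b_j=(\Lambda+1)^j$.

- **Continue**, with probability $1-\theta_j$. Draw $X$ from the uniform law $\alpha_j$ on $\{1,\dots,\Lambda b_{j-1}\}$. Issue $X-1$ frames of the empty set, and then sweep $j-1$.
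- **Abort**, with probability $\theta_j$. Issue $b_j$ frames. The pages of $D_j\setminus D_{j-1}$ appear in frame number $U_j$, those of $D_{j-1}$ in frame number $V_j$, and all other requests are to $f$. Then request the pages of $Z_j$ in their order, and end the stage.

After sweep 0, issue the frame of $D_0$, request the page of $Z_0$, and end the stage.

**Lemma A.1.** *One can choose $\theta_j\le1/\Lambda$ and the laws of $U_j,V_j$, independently of the chains, with the following property. For $x\in D_j$, the number of the first frame after sweep $j$ that contains $x$ has a law $\nu_j$ on $\{1,\dots,b_j\}$ that depends only on $j$.*

*Proof.* Let $\nu_0$ be the point mass at 1. Given $\nu_{j-1}$, let $\beta_j=\alpha_j*\nu_{j-1}$, and let $d$ be the total variation distance between $\alpha_j$ and $\beta_j$. The convolution shifts $\alpha_j$ by between 1 and $b_{j-1}$, so $0<d\le1/\Lambda$. Put
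$$\theta_j=\frac d{1+d},\qquad U_j\sim\frac{(\beta_j-\alpha_j)_+}{d},\qquad V_j\sim\frac{(\alpha_j-\beta_j)_+}{d}.$$
A page of $D_j\setminus D_{j-1}$ then has law $(\alpha_j+(\beta_j-\alpha_j)_+)/(1+d)$. A page of $D_{j-1}$ has law $(\beta_j+(\alpha_j-\beta_j)_+)/(1+d)$. Both equal $\nu_j=\max(\alpha_j,\beta_j)/(1+d)$. ∎

### A.2 The Two Optima

Every stage requests all $k+1$ pages, so $\mathrm{OPT}\ge k+S$.

Let $q_i$ be the page of $D_0$ in stage $i$. It is requested once in that stage, after the last sweep. In stage $i$, the page $q_{i+1}$ is requested only in sweeps. The first eviction of any policy occurs at the last request of stage 1. Consider the policy that evicts $q_2$ at that point and, for $2\le i<S$, evicts $q_{i+1}$ when it misses on $q_i$. On missing $q_S$ it evicts any page of $Z^{(S+1)\bmod 2}$.

This policy is online, since the $q_i$ are parameters of the source. It misses once in each stage after the first, which proves claim 1 of the theorem.

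Let $\zeta$ be the list of all requests to $Z$-pages, with their times.

**Lemma A.2.** *At every time $t$, the FitF page among the pages other than $p_t$ is a $Z$-page. Hence the schedules in Definition 3.1 are functions of $\zeta$ and their starting time.*

*Proof.* Let $t$ lie in stage $i$, and let $x\ne p_t$ be a page that is not a $Z$-page. Let $z_i$ be the last page requested in stage $i$. It is a $Z$-page and has no other request in that stage. If $x$ is requested later in stage $i$, then $z_i\ne p_t$ and $z_i\succ_t x$.

Suppose it is not. In stage $i$, the pages of $Z'=Z^{(i+1)\bmod2}$ are requested only in sweeps. Each such request is followed within the stage by a request to $x$:

- if $x=f$, it opens the next frame;
- if $x\ne f$ belongs to the sweep, it comes after the $Z$-pages;
- if $x\ne f$ is withheld from the sweep, it is requested before the stage ends.

So no page of $Z'$ is requested from time $t$ through the end of stage $i$. If $i<S$, then $z_{i+1}\ne p_t$ and $z_{i+1}\succ_t x$. If $i=S$, every page of $Z'$ is further than $x$ by the tie-breaking order.

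With $k+1$ pages, Belady's rule evicts the FitF page among all pages other than $p_t$. It next evicts when that victim is requested. From an empty cache, its first eviction is at the request to $z_1$. All of this is determined by $\zeta$. ∎

### A.3 The Predictor Does Not Reveal the Chain

**Lemma A.3.** *Fix $i$ and $j\ge1$. Take two sources that differ only in the sets $D_0,\dots,D_{j-1}$ of stage $i$, and generate both from the same random choices. Let $\tau$ be the time at which sweep $j$ of stage $i$ ends, or $\infty$ if it does not occur. Up to time $\tau$, the two sources give the same requests and the same standard Bayes predictions.*

*Proof.* The sequences agree up to $\tau$. They agree entirely if $\tau=\infty$, because an earlier abort treats all pages of $D_j$ alike. They always have the same $\zeta$.

A prefix can be parsed into stages, frames and sweeps without knowing the chains. Frames start with $f$, the closing requests of a stage do not, and sweeps are the frames that contain $Z$-pages. So a prefix of length $t$ determines whether $t\le\tau$. If it does satisfy $t\le\tau$, seeing that prefix is the same event for both sources. Conditioned on this event, $\zeta$ has the same law, and Lemma A.2 settles items 2 and 3 of Definition 3.1.

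For item 1, the value $T_t(x)$ is the same in both sources if $\tau=\infty$ or if $x$ is requested in $(t,\tau]$. Otherwise $T_t(x)=T_\tau(x)$. It remains to compare the laws of $T_\tau(x)$ given the requests up to $\tau$.

- If $x\in D_j$, the law is determined by $\nu_j$ and the position of $x$ in a frame.
- If $x=f$, then $T_\tau(x)=\tau+1$.
- Any other page is requested at identical times in the two sequences. ∎

### A.4 Counting Misses

Choose the chains of all stages independently and uniformly at random. Fix a stage $i\ge2$ and an index $j\ge1$. Condition on sweep $j$ occurring, on the algorithm's run until it ends, and on all parameters except $D_0,\dots,D_{j-1}$ of stage $i$.

By Lemma A.3, $D_{j-1}$ is a uniform $m_{j-1}$-subset of $D_j$. The predictions are functions of the parameters and past requests, so $Z_{j-1}$ is likewise a uniform subset of $Z_j$. The page absent from the algorithm's cache therefore lies in $D_{j-1}\cup Z_{j-1}$ with probability at most $m_{j-1}/m_j$.

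If it lies outside this set and the source continues, the algorithm misses by the end of sweep $j-1$. The choice of branch is independent of these sets, and sweep $j-1$ occurs with probability at least $1-L/\Lambda$. The expected number of misses in the stage is thus at least
$$\Bigl(1-\frac L\Lambda\Bigr)\sum_{j=1}^L\Bigl(1-\frac{m_{j-1}}{m_j}\Bigr).\tag{1}$$
By averaging, some fixed choice of chains forces $S-1$ times this amount in total.

Take $m=\lfloor k/4\rfloor\ge2$, $L=m-1$, $m_j=j+1$ and $\Lambda=4m^2$. Then (1) is at least $H_m-\frac54$. Since $H_k-H_m\le\ln\frac{4m+3}{m}\le\ln5.5<\frac74$, claim 2 follows.

For the last statement, take $L=\lfloor\ln k/\ln\ln k\rfloor$, $m_j=2^j$ and $\Lambda=2L$. Then (1) equals $L/4$. A stage has at most $1+b_L=k^{1+o(1)}$ frames and $m$ further requests, and it requests every page. Consecutive requests to a page are therefore at most $k^{2+o(1)}$ apart. ∎

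## Appendix B: Proof of Lemma 4.1

**Quality.** Let $\mu_r$ and $W_r$ be the values at the start of round $r$. Put $\ell_r(q)=\sum_i\mu_r(i)Q(i,q)$, so that $\mathbb E[Q(v,q)]=\frac1R\sum_r\mathbb E[\ell_r(q)]$.

Since $Q(q,q)=\frac12$, candidate $q$ is the loser of round $r$ with probability $2\mu_r(q)\ell_r(q)$. It is the winner with probability $2\mu_r(q)(1-\ell_r(q))$. Also $g_q\mu_r(q)=1/W_r$. The conditional expected change of $g_q$ is therefore
$$\frac{2\gamma\,\ell_r(q)}{W_r}\quad\text{if }W_r\ge1,\qquad-\frac{2\gamma(1-\ell_r(q))}{W_r}\quad\text{if }W_r<1 .$$
In both cases it is at most $2\gamma(\ell_r(q)-\mathbf 1[W_r<1])$. Let $J$ count the rounds with $W_r<1$. At the end,
$$0\le\mathbb E[g_q]\le s+2\gamma\Bigl(\sum_r\mathbb E[\ell_r(q)]-\mathbb E[J]\Bigr).$$
With $a=2\gamma R/s$, this gives, for every $q$,
$$\mathbb E[Q(v,q)]\ge\frac{\mathbb E[J]}R-\frac1a,\qquad\mathbb E[g_q]\le s(1+a).\tag{2}$$

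Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$,
$$\sum_q\ln\frac{g_q}s=(R-J)\ln(1+\gamma)+J\ln(1-\gamma)\ge\gamma(R-2J)-\gamma^2R .$$
By (2) and Jensen's inequality, the left side has expectation at most $s\ln(1+a)$. Hence $\mathbb E[J]/R\ge\frac12-\frac\gamma2-\ln(1+a)/a$, and
$$\mathbb E[Q(v,q)]\ge\frac12-\frac\gamma2-\frac{1+\ln(1+a)}a .$$
The last fraction decreases in $a$, and $a\ge a_0=8\gamma^{-1}\ln(1/\gamma)$. For $\gamma\le\frac15$ we have $e(1+a_0)\le9e\gamma^{-2}\le\gamma^{-4}$. So the fraction is at most $4\ln(1/\gamma)/a_0=\gamma/2$.

**Time.** We use the following result of [22]. A distribution on $s$ items with polynomially bounded integer weights can be initialized in $O(s)$ time, and then supports sampling and weight changes in $O(1)$ expected time.

By induction, $W$ stays in $[1/(1+\gamma),1/(1-\gamma)]$. The integers $\lceil s/g_i\rceil$ therefore lie in $[1,2s]$ and sum to at most $s(W+1)$. Sample $i$ according to these integers, and accept it with probability $(s/g_i)/\lceil s/g_i\rceil$. An accepted sample has law $\mu$, and each trial succeeds with probability at least $W/(W+1)\ge\frac13$. Each round changes one weight, so it takes $O(1)$ expected time. ∎

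## Appendix C: Proofs of the Applications

**Proof of Corollary 4.7.** We use the following known facts.

- Guard&A divides time into phases, and *guards* a page when it misses on a page evicted in the current phase. Under perfect predictions it never guards a page and is optimal [1, Section 4.2].
- Let $c_q$ count the distinct pages requested in phase $q$ that were not cached at its start. Then $\sum_qc_q\le2\,\mathrm{OPT}$ [1, Lemma 4.3].
- Marker is $2H_k$-competitive [3], and takes constant amortized time per request.
- For $\varepsilon'\in(0,\frac14)$, two caching algorithms can be combined at expected cost at most $1+\varepsilon'$ times the smaller of their costs, plus $O(k/\varepsilon')$ [23, 24]. The combination updates two weights per request.

Run Guard&A until it is about to guard a page, say at time $\tau+1$. From that request on, simulate DUEL and Marker from empty caches and follow their combination. Use accuracy $\varepsilon/5$ for both DUEL and the combination.

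To follow a simulated cache, evict on each miss a page that it does not contain. This costs at most $k$ extra misses. Keeping a list of such pages for each simulation takes constant time per request. Claim 1 and the time bound follow.

Up to time $\tau$, every miss is counted by some $c_q$. The cost of this prefix is thus at most twice its offline optimum, and so at most twice what any policy pays on it. Also, the optima of the prefix and of the suffix, each from an empty cache, sum to at most $\mathrm{OPT}+k$. Marker's guarantee now gives claim 2.

For claim 3, enlarge the filtration by the coins of Guard&A and condition on $\tau=t$. This event is known at time $t+1$, so the suffix is a source with the same Bayes matrices. An online policy B can be followed on the suffix from an empty cache with at most $k$ extra misses. Apply Theorem 4.6 to the suffix, and add the prefix bound. Since $(1+\varepsilon/5)(2+\varepsilon/5)\le2+\varepsilon$, the total is at most $(2+\varepsilon)\mathbb E[\mathrm B]+O(k/\varepsilon)$. ∎

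**Proof of Corollary 4.8.** Keep one cell for each context and unordered pair of pages. Log examples as in Section 4.3. Predict the empirical frequency in the cell, or $\frac12$ if the cell is empty.

A label becomes known once either page of its pair is requested. Storing each pending example in lists at both pages gives constant time per example.

A cell is consulted only when both of its pages are cached. Each earlier example in the cell involved the eviction of one of them, and that page has since been requested. So all earlier labels are known. Given the history, each new label is a Bernoulli variable with the cell's true mean. The labels of a cell can therefore be viewed as an initial segment of an i.i.d. sequence.

By Hoeffding's inequality, the expected number of examples in a cell at which the estimate errs by more than $\gamma$ is at most
$$1+\sum_{j\ge1}2e^{-2j\gamma^2}\le1+\gamma^{-2}.$$
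Each such example adds at most 1 to $\sum_t\eta_t$. Hence $\eta\le mN^2/\gamma^2$, and Theorem 4.6 applies.

For a Markov chain, let the source continue beyond time $n$ and use $p_t$ as the context. ∎

## Appendix D: Proof of Theorem 4.9

**The source.** Let $m$ be the largest power of two with $m\le k$. Fix a set $G$ of $m$ pages, and put $\delta=2^{-L}$. There are $S$ independent stages. Each draws a uniform ordering $x_1,\dots,x_m$ of $G$, and a page $q$ uniform among its last $\delta m$ pages. The page $q$ becomes a feature at the first request of the stage, so the predictor knows it.

A stage has $L+1$ blocks. Each block first requests the pages outside $G$ in a fixed order. Block $j\le L$ then requests $x_1,\dots,x_{m-m/2^j}$. Block $L+1$ then requests $x_1,\dots,x_m$.

A policy can hold all pages except $q$ from the start of the stage, and evict a page outside $G$ when $q$ is requested. This takes at most $k+2S$ loads. Postponing loads until they are needed keeps the policy online and does not increase its cost. So $\mathrm{ON}\le k+2S$.

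**A blind run.** Fix a stage and condition on everything before it. During blocks $1,\dots,L$, a true call is answered from a uniform ordering of the not yet requested pages of $G$, conditioned on $q$ being among the last $\delta m$. Define a *blind run* with the same requests and the same algorithm coins, in which this conditioning is dropped.

At the start of block $j\le L$, the blind run is independent of the order of the unrequested pages of $G$. The block requests a uniform half of them, and all other pages. Some page is absent from the cache, so the block causes a miss with conditional probability at least $\frac12$. Hence the blind run has at least $L/2$ misses in these blocks with probability at least $\frac12$.

**Coupling.** We turn a blind sample into a true one as follows. If $q$ is not among the last $\delta m$ pages, swap it with a uniformly chosen page $y$ among them. By symmetry, the result has the correct conditional law.

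The swap moves $q$ later, moves $y$ earlier, and changes no other next request time. So the answer changes only if the blind answer is $y$ or the true answer is $q$. The first event has probability at most $1/(\delta m)$.

Let $\pi$ be the law of the blind answer given the blind run so far. The event on which we condition has probability at least $\delta$, so the true answer is $q$ with probability at most $\pi(q)/\delta$. Given the ordering $x$ and the blind run, $q$ is uniform on $\delta m$ pages. Thus $\mathbb E[\pi(q)]\le1/(\delta m)$, and each call of the blind run has its answer changed with probability at most $2/(\delta^2m)$.

**Counting.** Put $K=\delta^2m/8$. With probability at least $\frac34$, none of the first $\lfloor K\rfloor$ answers changes. In that case, the true run either makes more than $K$ calls in the stage, or coincides with the blind run on blocks $1,\dots,L$.

So with probability at least $\frac14$, the stage has at least $L/2$ misses or more than $K$ calls. Summing over stages,
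$$\frac2L\,\mathbb E[\text{misses}]+\frac1K\,\mathbb E[\text{calls}]\ge\frac S4 .$$
If $\mathbb E[\text{misses}]\le LS/16$, then $\mathbb E[\text{calls}]\ge KS/8\ge kS/(128\cdot4^L)$, since $m>k/2$. ∎
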